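# A RANDOMIZED STRONGLY POLYNOMIAL $nm^{1+o(1)}$ ALGORITHM FOR THE CONSTRAINED MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constrained maximum flow problem asks for the largest flow from a source to a sink whose linear cost stays within one budget. We solve it exactly, for arbitrary nonnegative real data and with fractional flows allowed, in an expected $nm^{1+o(1)}$ arithmetic operations on a network with $n$ nodes and $m$ arcs. The algorithm is randomized, but its answer is always optimal. Compared with the $O(n^2m\log(nC))$ bound of cost scaling, it replaces the factor $n\log(nC)$ by $m^{o(1)}$. Earlier strongly polynomial bounds for the problem are at least cubic in $m$.

Keywords: network flows, constrained maximum flow, strongly polynomial algorithms, contraction, complexity analysis

## 1 Introduction

The constrained maximum flow problem adds a budget constraint to the maximum flow problem. Let $U$ and $C$ be the largest capacity and cost of an integer instance. Ahuja and Orlin (1995) solve the problem with $O(m\log U)$ shortest path computations. Çalışkan (2008) scales both capacities and costs, and Çalışkan (n.d.) gives a cost scaling algorithm with the bound $O(n^2m\log(nC))$.

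Holzhauser et al. (2016, 2017) treat the more general budget-constrained minimum cost flow problem in two ways. Their binary search makes a number of minimum cost flow computations proportional to the bit length of the largest input number. With the solvers of Chen et al. (2022) or Wice (2026), it takes almost linear time when the data are short integers, and for such data it remains the faster method. Their strongly polynomial bounds all include at least $m\log m$ minimum cost flow computations. With the $O(m\log n\,(m+n\log n))$ algorithm of Orlin (1993), these bounds are at least cubic in $m$.

We obtain the expected bound $nm^{1+o(1)}$, independent of the numerical data (Theorem 4). When $m\ge n^{1+\Omega(1)}$, this is below even the bound for a single run of Orlin's algorithm. The main step finds, in almost linear time, either the solution or an arc that lies strictly between its bounds in the solution. It handles the budget by searches on small, rounded subproblems.

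Several ingredients come from earlier work:

- Proximity and contraction go back to Tardos (1985) and Orlin (1993). Orlin (2013) and Dadush et al. (2025) use weakly polynomial solvers inside strongly polynomial maximum flow algorithms.
- Our subroutine for real costs uses a barrier potential and the cut structure of van den Brand et al. (2024). Li (2026) also reweights arcs to balance cuts, and Wice (2026) also samples single arcs from cuts.
- Our levels and their halving argument adapt the rebuilding scheme of Chen et al. (2022).
- Expander decomposition was used to find nearly consistent labelings by Trevisan (2005).

The shortest path case of our subroutine was solved in almost linear time, by different means, by Hair et al. (2026).

## 2 Problem Description

Let $G=(N,A)$ be a directed network without isolated nodes, with source $s$ and sink $t\ne s$. Arc $e$ has a finite real capacity $u_e>0$ and a real cost $c_e\ge0$, and the budget is $D\ge0$. Arcs of zero capacity are discarded, and parallel arcs are allowed. Write $\partial x(i)$ for the outflow minus the inflow of $x$ at node $i$. The problem is

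$$\max\ v \tag{1}$$
$$\text{s.t.}\quad \partial x(s)=v,\quad \partial x(t)=-v,\quad \partial x(i)=0\quad\forall i\ne s,t, \tag{2}$$
$$cx\le D, \tag{3}$$
$$0\le x_e\le u_e\quad\forall e\in A. \tag{4}$$

A vector satisfying Eqs. 2 and 4 is a *flow of value $v$*. Time counts additions, subtractions, multiplications, divisions, comparisons, random bits and ordinary word operations. We round a real number only when the result is a polynomially bounded integer, so binary search performs every rounding.

## 3 Motivation

Suppose that a carrier can enlarge each link of its network at a positive unit price, and wants the greatest throughput that a fixed sum can buy. This problem of Fulkerson (1959) has the form above. Each link becomes a zero-cost arc for its present capacity, in parallel with an arc for purchased capacity.

The numbers in such a model need not be short. Prices may be fractions with unrelated denominators, and strict priorities among links lead to exponentially separated costs. The number of scaling phases then grows with the length of the data. Tracing the minimum cost as a function of $v$ does not help, because that function can have exponentially many breakpoints (Zadeh, 1973).

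## 4 Preliminaries

We use standard facts on flow decomposition, integrality, feasibility and duality from Ahuja et al. (1993). Auxiliary networks may have loops, nonzero lower bounds and supplies $b$; a flow then satisfies the bounds and $\partial x=b$. The residual network is $G(x)$, and $\delta(X)$ is the set of arcs with exactly one end in $X$. For an arc vector $a$ and a node potential $p$, the reduced cost of $e=(i,j)$ is $a^p_e=a_e-p(i)+p(j)$.

We treat $m$ as an upper bound on network size and assume that it exceeds a suitable absolute constant. We write $\log$ for the logarithm to base 2.

A *cycle* is a simple cycle of the underlying undirected multigraph with a direction of traversal. Ties are broken by a secondary cost $\omega$ that is nonzero on every cycle. Initially the $j$th arc has secondary cost $2^j$.

**Definition 1 (Canonical Flow).** *The canonical flow is the feasible flow that minimizes $(cx,\omega x)$ lexicographically. An arc is free in a flow if its value lies strictly between its bounds.*

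The canonical flow is unique. A flow is canonical exactly when every residual cycle has lexicographically positive cost. In particular, its free arcs form a forest.

**Lemma 1.** *Consider two feasible problems with the same network, $c$ and $\omega$. If their supplies and bounds differ by $\eta$ in total absolute value, then their canonical flows $x,x'$ satisfy $\|x-x'\|_\infty\le\eta$.*

Proof: Decompose $x'-x$ conformally into paths and cycles. The paths carry at most the total change in supplies.

A cycle of the decomposition cannot be residual for $x$ while its reversal is residual for $x'$, since both would have positive cost. So it contains an arc $e$ that blocks one of these two moves. On such an arc, $|x'_e-x_e|$ is at most the change in one of its bounds. The cycles through $e$ together carry at most $|x'_e-x_e|$. Hence all paths and cycles together carry at most $\eta$. □

We rely on three published results.

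**Theorem 1 (van den Brand et al. (2023)).** *A minimum cost flow problem with $m$ arcs, integer capacities and supplies bounded by $U\ge2$, and integer costs bounded by $C\ge2$ can be solved deterministically in $m^{1+o(1)}\log U\log C$ time.*

Standard reductions extend this to lower bounds and to testing feasibility. Optimal potentials are residual shortest path distances, which one further call computes.

**Theorem 2 (Saranurak and Wang (2019)).** *Given an undirected graph with $m$ edges and $\phi\in(0,1)$, a randomized algorithm finds with high probability, in $O(\phi^{-1}m\log^4m)$ time, a partition into induced subgraphs of conductance at least $\phi$ with $O(\phi m\log^3m)$ edges between the parts.*

**Theorem 3 (van den Brand et al. (2024), Section 4).** *Let an undirected graph $H$ with $O(m)$ nodes and edges, and weights in $[1,m^{O(1)}]$, undergo edge insertions and deletions. With $m^{1+o(1)}$ initial time and $m^{o(1)}$ amortized update time, the following can be maintained explicitly and deterministically.*

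*(a) A weighted tree containing the nodes of $H$, of hop diameter $m^{o(1)}$. The minimum cut in the tree between any two disjoint node sets of $H$ is at least that in $H$, and at most $m^{o(1)}$ times as large.*

*(b) A directed layered graph with $O(\log^{1/4}m\log\log m)$ layers and polylogarithmic in-degrees, whose bottom nodes are the edges of $H$. Each tree edge $f$ has a node that reaches all edges of $H$ crossing the cut of $f$. The edges it reaches have total weight at most $m^{o(1)}$ times the weight of $f$.*

See Theorem 4.1, Definition 4.2 and Lemma 4.3 of that paper, and its Section 4.4 for the deterministic version. We restart the structure after every $m$ updates.

Root the tree, and let $X_f$ be the set of nodes of $H$ below the tree edge $f$. We call the following form of the structure a *cut tree*.

**Lemma 2.** *There is an integer $\alpha=m^{o(1)}$, with $\alpha\ge\log m$, such that for weights $w_e\in[m^{-4},m^2]$ we can maintain, within the time bounds of Theorem 3, a tree of depth at most $\alpha$ with capacities $q_f\ge w(\delta(X_f))$ and these properties.*

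1. *Every node set $X$ of $H$ is separated from its complement by tree edges of total capacity at most $\alpha\,w(\delta(X))$.*
2. *Given $f$, in $m^{o(1)}$ time we can return each $e\in\delta(X_f)$ with probability $w_e/q_f$, and nothing otherwise.*
3. *Each $q_f$ is a multiple of $m^{-4}$. For unit weights it is an integer, and $\delta(X_f)$ can be listed in $(1+q_f)m^{o(1)}$ time.*
4. *The sums over the sets $X_f$ of numbers stored at the nodes can be maintained in $m^{o(1)}$ amortized time per change.*

Proof: Apply Theorem 3 to the weights $\lceil m^4w_e\rceil$, or directly to unit weights. At most $P=m^{o(1)}$ directed paths end at any node of the layered graph. At each node, store the sum, over all paths from it to the bottom, of the weight at the end of the path. One change of the layered graph affects at most $P$ sums.

Multiply the tree weights by $P$ and by the factor in (b), and round down. The results dominate the stored sums. After undoing the scaling, they are the $q_f$, and property 1 follows from (a).

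The sums allow us to list the paths from a node, or to sample one in proportion to its weight. We count the paths to the sampled edge by a backward search, and test whether it crosses the cut by walking up the tree. Rejection then gives the exact probabilities in property 2.

For property 4, process the deletions of each tree update before its insertions. Each of them changes parent pointers and sums only along a constant number of paths of length at most $\alpha$. □

## 5 The Contraction Algorithm

The algorithm works with two kinds of instances.

**Definition 2 (Instances).** *A priced instance has a number $D$, ordinary arcs with finite positive capacities and $|c_e|\le n$, and two uncapacitated price arcs: $(t,s)$ of cost $-1$ and $(s,t)$ of cost $2n$. Let $x(v)$ be its canonical flow of value $v\in\mathbb R$. Its solution $x^*$ is the flow $x(v)$ that costs $D$.*

*A plain instance has only ordinary arcs, with arbitrary costs, and has no source, sink or budget. Its solution $x^*$ is its canonical circulation.*

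Adding flow on the price arc $(t,s)$ shows that

$$c\,x(v')-c\,x(v)\ge v'-v\qquad\text{for } v'>v. \tag{5}$$

Since $x(v)$ is continuous by Lemma 1, a priced instance has exactly one solution. Eq. 5 also turns a small error in cost into a small error in flow value. We describe the procedures for priced instances. For plain instances, omit everything that concerns $s$, $t$, $v$, $D$ and the price arcs.

Let $\theta_1<\theta_2<\cdots$ be the distinct positive costs in $G$, preceded by $\theta_0=0$ and followed by $\infty$. To form the priced instance $\mathcal P(\theta)$, delete the arcs that cost more than $\theta$, divide the costs and $D$ by $\theta$, and add the price arcs.

Figure 1 gives the algorithm. Each minimum cost flow in it is computed as a plain instance, by adding a return arc of suitable cost and capacity.

Figure 1: The contraction algorithm

```
algorithm contraction
begin
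  if D = 0 then delete all arcs of positive cost;
  x := a maximum flow of minimum cost;
  if cx > D then
    find the index i of Lemma 10 by binary search;
    for each positive finite θ in {θ_i, θ_(i+1)} do
      v := the value of the solution of P(θ);
      if v > 0 and G has a minimum cost flow of value v that costs D
        then x := that flow;
    end for
  end if
  if x passes the optimality test then return x else start again;
end
```

We solve an instance by calling *find_free_arc* and contracting the arc it returns, until the procedure returns the solution itself.

The procedure sorts the ordinary arcs into classes $1,\dots,\bar k$. If $U_k$ is the largest capacity not yet classified, class $k$ takes the remaining arcs of capacity greater than $U_k/2$. Set $U_{\bar k+1}=0$.

The procedure then guesses a bound for each arc, one class at a time. The guess $z^k$ is at a bound on the classes before $k$ and is zero elsewhere. Its error is measured by

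$$\rho_k=U_k+\sum_{i\ne s,t}|\partial z^k(i)|+|D-cz^k|. \tag{6}$$

We call $k$ *consistent* if $z^k$ is canonical, for its own supplies, in the subnetwork of the price arcs and the classes before $k$. The subroutine *local_solve*$(z,W,R,\eta)$, constructed in Lemma 7, estimates $x^*$ on the arc set $W$. It searches within distance $R$ of $z$ at precision $\eta$.

Figure 2: The procedure *find_free_arc*

```
procedure find_free_arc
begin
  z^1 := 0;
  for each class k in order do
    W := the arcs of classes ≥ k with capacity ≥ U_k/m^6;
    y := local_solve(z^k, W, U_k, U_k/m^6);
    z^(k+1) := z^k, with each e in class k set to the bound nearest y_e;
  end for
  k := a consistent index with the least ρ_k;
  if ρ_k = 0 then return the solution z^k;
  y := local_solve(z^k, all ordinary arcs, m^4 ρ_k, ρ_k/m^15);
  return an arc e that maximizes min{y_e, u_e − y_e};
end
```

The subproblems of *local_solve* have small integer capacities, but their costs are still real. They are solved with the procedure *prune*, which deletes arcs from an uncapacitated network $H$ until all remaining flows cost the same. In the rest of this section and in Lemmas 3–5, $m$ bounds the number of arcs of $H$.

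The procedure keeps a weight $w_e\in[m^{-4},m^2]$ on each remaining arc. For vectors on these arcs, put

$$\|a\|=\sum_e w_e|a_e|,\qquad \Phi(a)=\min_p\|a^p\|.$$

A *draw from $r$ with mass $M$* returns an arc $e$ with a sign $\sigma=\pm1$, or nothing. For every arc $e$, the probability of $(e,+1)$ minus that of $(e,-1)$ must be $w_er_e/M$. This implies $\|r\|\le M$. A draw with mass zero returns nothing. A returned arc is said to be *touched*.

The parameters are

$$K=2^{\lceil\sqrt{\log m\log\alpha}\,\rceil},\qquad d=\lceil\log_Km\rceil,\qquad \gamma=(6\alpha)^{d+1},\qquad \epsilon=\frac1{8\alpha\gamma}.$$

Both $K$ and $\gamma$ are $m^{o(1)}$, and $K$ exceeds any fixed power of $\alpha$ for large $m$. The number of steps $I$ is the least multiple of $K^d$ that is at least $1000\,\epsilon^{-2}m\log m$.

There are two kinds of draws. Let $\beta=\partial w-b$, and let $\chi_f$ be $+1$ on the arcs leaving $X_f$, $-1$ on those entering it, and zero elsewhere. A *cut draw* is a draw from $\operatorname{sign}(\beta(X_f))\chi_f$ with mass $q_f$, made with a cut tree of $H$.

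A *cost draw* is a draw from a reduced cost vector of $c$, which we maintain in levels $l=0,\dots,d$. Level $l$ divides time into *epochs* of $K^{d-l}$ steps. For $l<d$, an epoch consists of $K$ *periods*, which are the epochs of level $l+1$. At level $d$, epochs and periods are single steps.

Level $l$ receives a vector $a_l$ supported on a set $S_{l-1}$ of at most $Z_l=K^{d-l+6}$ arcs. Here $a_0=c$, and $S_{-1}$ contains all arcs. The level holds potentials $p_l,h_l$ and an arc set $S_l$, and it splits

$$a_l^{\,p_l+h_l}=r_l+a_{l+1}, \tag{7}$$

where $a_{l+1}$ is the part on $S_l$ and $r_l$ is the part outside $S_l$.

At the start of an epoch, the subroutine *trim* of Lemma 3 chooses $p_l$, $S_l$ and a bound $\Lambda_l$. Outside $S_l$, the vector $\bar a=a_l^{p_l}$ is then supported on $S_{l-1}$ and has entries of absolute value at most $\Lambda_l$. Touched arcs join $S_l$. Thus $|S_l|\le Z_l/(2K)+K^{d-l}\le Z_l/K$ throughout the epoch.

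At the start of a period, the level updates its own cut tree to represent $H-(S_{l-1}\cup S_l)$ with weights $w$. Let $T$ be the union of the root paths of the ends of the arcs in $S_{l-1}\setminus S_l$. For a potential $h$ on $T$, write $h(f)$ for its increment from parent to child along $f$, and put

$$J(h)=\sum_{e\in S_{l-1}\setminus S_l}w_e|\bar a^h_e|+\sum_{f\in T}q_f|h(f)|. \tag{8}$$

Round $\bar a$ to multiples of $\Lambda_l/m^{11}$, and round the weights up to multiples of $m^{-4}$. Minimizing the rounded $J$ is dual to a minimum cost circulation problem whose bounds are plus and minus the weights. Theorem 1 gives a minimizer $h_l$; if $\Lambda_l=0$, take $h_l=0$. Nodes outside $T$ inherit the value of their nearest ancestor in $T$. Set $M_l=J(h_l)$.

To draw from $r_l$ with mass $M_l$, choose a term of $J(h_l)$ in proportion to its value.

- An arc term gives that arc and the sign of its reduced cost.
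- A tree term gives an arc $e$, or nothing, by Lemma 2(2). The sign is that of $-h_l(f)\chi_f(e)$.
- An arc touched since the start of the period is discarded.

This is a valid draw because $r_l(e)=-\sum_fh_l(f)\chi_f(e)$ outside $S_{l-1}\cup S_l$.

Since *trim* returns $S_d=\emptyset$, Eq. 7 shows that $r=\sum_lr_l$ is a reduced cost vector of $c$. Choosing level $l$ with probability $M_l/M$, where $M=\sum_lM_l$, gives the cost draw from $r$ with mass $M$. The cut trees of a level are updated only at the stated times, so its potentials can be evaluated in between.

Figure 3: The procedure *prune*

```
procedure prune
begin
  w_e := m^2 for every arc e;
  repeat I times
    for l := 0 to d do
      if an epoch of level l begins then compute p_l, S_l, Λ_l by trim;
      if a period of level l begins then compute h_l and M_l;
    end for
    if some edge f of the cut tree of H has |β(X_f)| > 2ε q_f
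      then make the cut draw for f
      else make the cost draw;
    if the draw returns (e, σ) then
      w_e := min{m^2, w_e/(1 + εσ)};  add e to S_0, ..., S_d;
      if w_e < m^(−4) then delete e from H;
    end if
  end repeat
end
```

## 6 Analysis of the Algorithm

We analyze the procedures from the innermost outward. The first lemma constructs *trim*. Up to a polynomial factor, its bound remains necessary whichever arcs are touched during the epoch.

**Lemma 3.** *Let $\kappa=K^{d-l}-1$ and $Z=Z_l$, and let $a$ be supported on a set $S$ of at most $Z$ arcs. Let $\mu\ge0$ be least such that some potential makes all but $\kappa$ reduced costs of $a$ at most $\mu$ in absolute value. Given a unit-weight cut tree of $H-S$, we can find in $Zm^{o(1)}$ time a potential $p$, a set $B$ and a number $\Lambda$ such that:*

1. *$|B|\le Z/(2K)$, and $B=\emptyset$ if $\kappa=0$;*
2. *$a^p$ vanishes outside $S\cup B$, and $|a^p_e|\le\Lambda$ outside $B$;*
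3. *a value of $p$ can be computed in $m^{o(1)}$ time;*
4. *with probability at least $1-m^{-3}$ the call succeeds, meaning that $\Lambda\le m^2\mu$.*

Proof: Let $n_f$ be the number of ends of arcs of $S$ in $X_f$. Form a graph $\Gamma$ on the root paths of these ends. It contains $S$, together with $\min\{q_f,n_f\}$ zero-cost copies of each tree edge $f$. Since $\sum_fn_f\le2\alpha Z$, it has at most $3\alpha Z$ arcs.

We first show that $\Gamma$ has a good potential. Let $\pi$ attain $\mu$, with a set $O$ of at most $\kappa$ exceptions. On each component of $H-S-O$, the potential $\pi$ varies by at most $m\mu$. The boundaries of these components in $H-S$ have total size at most $2\kappa$. By Lemma 2(1), removing tree edges of total capacity at most $2\alpha\kappa$ leaves pieces that each meet at most one component.

Give each piece the value of $\pi$ at a fixed node of its component, or zero if it meets none. Then all arcs of $\Gamma$ have absolute reduced cost at most $\mu'=3m\mu$, apart from at most $3\alpha\kappa$ *exceptional* arcs.

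We next compute a potential $p'$ that is nearly as good. If $\kappa=0$, put $j=0$ and make the reduced costs zero on a spanning forest of $\Gamma$. Every other reduced cost is the cost of a cycle, so its absolute value is at most $3\alpha K^6\mu'$.

If $\kappa>0$, put $j=\lfloor Z/(2K)\rfloor$. We may assume that $\Gamma$ is simple, since subdividing its arcs changes the following estimates only by constant factors. Apply Theorem 2 with $\phi=K^{-2}$. In each nontrivial part, of total degree $V$, choose a root with probability proportional to degree. After $L=O(K^4\log m)$ steps, the lazy random walk from the root is at each node $i$ with probability at least $\deg(i)/(2V)$ (Sinclair and Jerrum, 1989).

Compute the distributions of the walk at times $0,\dots,L$. For each reachable pair of a node and a time, sample the last move from its conditional distribution. Following these moves backward from $(i,L)$ gives a walk distributed as the random walk conditioned to end at $i$. Let $p'(i)$ be minus its signed cost. Dynamic programming finds all these values in $O(\alpha ZL)$ time.

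Call $i$ *spoiled* if its walk uses an exceptional arc. One step of the stationary walk uses a given arc with probability $1/V$. So in a part with $g$ exceptional arcs, the expected total degree of the spoiled nodes is at most $2V\cdot Lg/V=2Lg$.

Consider a nonexceptional arc inside a part, with unspoiled ends. Its reduced cost is the cost of a closed walk of at most $2L+1$ nonexceptional arcs, so its absolute value is at most $(2L+1)\mu'$. With constant probability, the number of other arcs is

$$O(\alpha ZK^{-2}\log^3m+\alpha\kappa L)\le j.$$

Repeat the construction $O(\log m)$ times, and keep the $p'$ whose $(j+1)$st largest absolute reduced cost $\Lambda'$ is least. Take $\Lambda'=0$ if there are at most $j$ arcs. Define $\Lambda'$ in the same way when $\kappa=0$. In both cases, $\Lambda'\le m^{o(1)}\mu'$ with probability at least $1-m^{-3}$.

It remains to return to $H$. Call an arc of $S$, or a tree edge on the root paths, *large* if its absolute reduced cost under $p'$ exceeds $\Lambda'$. Form $B$ as follows.

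- Include the large arcs of $S$.
- For each large $f$ with $q_f\le n_f$, mark $f$ and include the arcs of $H-S$ that cross $X_f$.
- For each other large $f$, include the arcs of $S$ with an end in $X_f$.

Each $f$ contributes at most its multiplicity in $\Gamma$, so $|B|\le j$.

Let $p(i)$ be the sum of the increments of $p'$ along the marked edges of the root path of $i$. An arc outside $S\cup B$ crosses no marked cut, so its reduced cost is zero. At each end of an arc of $S\setminus B$, the potential $p$ differs from $p'-p'(\text{root})$ by at most $\alpha\Lambda'$. Hence $\Lambda=(2\alpha+1)\Lambda'$ has the required properties. □

Each level keeps a separate unit-weight cut tree for this lemma. At the start of an epoch, it updates that tree and sets $(p_l,S_l,\Lambda_l)=(p,B,\Lambda)$.

**Lemma 4.** *The procedure prune takes $m^{1+o(1)}$ time. Before the first unsuccessful call of trim, at most $I/(100\alpha)$ steps have $M>\gamma\,\Phi(c)$.*

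Proof: An entry of $a_l$ can be evaluated from $c$ and the earlier levels in $m^{o(1)}$ time. Starting an epoch or a period of level $l$ requires $O(Z_l)$ cut tree updates and $Z_lm^{o(1)}$ further time. A period lasts at least $Z_l/K^7$ steps. Each step therefore takes $m^{o(1)}$ amortized time, including the cut test, which uses Lemma 2(4). Since $I=m^{1+o(1)}$, the time bound follows.

Fix an epoch of level $l$ whose call of *trim* succeeded. During it, the earlier levels keep their potentials, and their sets gain only touched arcs. So $a_l$ and $w$ do not change on untouched arcs. At most $\kappa$ arcs are touched before any draw of the epoch. By the definition of $\mu$,

$$\Phi(a_l)\ge \mu/m^4\ge\Lambda_l/m^6. \tag{9}$$

Let $\nu=\min_h\sum_{e\notin S_l}w_e|(a_l^h)_e|$. This quantity never increases during the epoch, and $\nu\le\min\{\Phi(a_l),\,m^3\Lambda_l\}$. Let $\nu_0$ be its value at the start of the current period.

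Any potential $h$ on $H$ extends to the cut tree with at most $\alpha$ times its weighted variation. To see this, separate each level set $\{h>\tau\}$ by Lemma 2(1), and integrate the indicators of the resulting sides over $\tau$. Hence $\min J\le\alpha\nu_0$. Rounding at most doubles the weights, and rounding the costs changes $J$ by at most $\Lambda_l/m^8$. Therefore

$$M_l\le2\alpha\nu_0+\Lambda_l/m^7. \tag{10}$$

Call the period *bad* if $\Phi(a_l)<\nu_0/2$ at one of its steps. Then $\nu_0>2\Lambda_l/m^6$ by Eq. 9, and $\nu$ is halved by the start of the next period. So at most $9\log m$ of the $K$ periods of an epoch are bad. At level $d$, no period is bad. The fraction of all steps that lie in a bad period of some level is at most $9d\log m/K\le1/(100\alpha)$.

At every other step, Eqs. 9 and 10 give $M_l\le5\alpha\,\Phi(a_l)$ for all $l$. Eq. 7 gives $\Phi(a_{l+1})\le\Phi(a_l)+M_l$. Summing over the levels yields $M\le(1+5\alpha)^{d+1}\Phi(c)\le\gamma\,\Phi(c)$. □

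**Lemma 5.** *Let $H$ be a feasible uncapacitated network with integer supplies and real costs, in which every flow is at most $m^2$ on each arc. With probability at least $9/10$, prune deletes no arc used by an optimal flow, and all flows on the remaining arcs are optimal.*

Proof: Averaging at most $m$ integral optimal flows gives an optimal flow $\hat x$ that is at least $1/m$ on every arc used by any optimal flow. Call the deletion of such an arc a *mistake*. Define

$$\Psi=\sum_e\left(\frac{\hat x_e}{w_e}+\ln(2m^4w_e)\right),$$

where deleted arcs keep their last weights. Every term is nonnegative. Initially $\Psi=\Psi_0\le10m\log m$, and after a mistake $\Psi\ge m^3$.

Consider a step before any mistake, with a draw from some $r$ of mass $M'>0$. Capping a weight at $m^2\ge\hat x_e$ does not increase $\Psi$. Since $-\ln(1+\epsilon\sigma)\le-\epsilon\sigma+\epsilon^2$, the expected change of $\Psi$ is at most

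$$\epsilon^2-\frac{\epsilon}{M'}\,r\cdot(w-\hat x). \tag{11}$$

For a cut draw, $r\cdot(w-\hat x)=|\beta(X_f)|>2\epsilon q_f$. The expected change is then at most $-\epsilon^2$.

For a cost draw, all tree edges satisfy $|\beta(X_f)|\le2\epsilon q_f$. By Lemma 2(1), $|\beta(X)|\le2\alpha\epsilon\,w(\delta(X))$ for every node set $X$. The cut condition for feasibility gives an $x$ on the remaining arcs with $\partial x=b$ and $|x_e-w_e|\le2\alpha\epsilon w_e$. In particular, $x\ge w/2$.

Let $\pi$ be an optimal potential, so that $c^\pi\ge0$ and $c^\pi\hat x=0$. As $r$ is a reduced cost vector of $c$,

$$r\cdot(w-\hat x)=c^\pi x+r\cdot(w-x)\ge\Phi(c)/2-2\alpha\epsilon M.$$

By Eq. 11, the expected change is always at most $3\alpha\epsilon^2$. If $0<M\le\gamma\,\Phi(c)$, it is at most $-\epsilon^2$, because $1/(2\gamma)=4\alpha\epsilon$. Also, $M\ge\Phi(c)$ always holds.

Stop the process at the first mistake. Markov's inequality bounds the probability of a mistake by $(\Psi_0+3\alpha\epsilon^2I)/m^3=o(1)$. The probability that some call of *trim* is unsuccessful is also $o(1)$.

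Now let $\tau\le I$ be the number of steps made until a mistake occurs, a call of *trim* is unsuccessful, or $\Phi(c)=0$. By Lemma 4,

$$0\le\Psi_0-\epsilon^2\,\mathbb E[\tau]+4\alpha\epsilon^2\cdot\frac{I}{100\alpha}.$$

Thus $\mathbb E[\tau]\le I/20$, and $\tau=I$ with probability at most $1/20$. So with probability at least $9/10$, there is no mistake and $\Phi(c)$ reaches zero. All remaining cycles then have zero cost, so every remaining flow costs the same as $\hat x$. □

**Lemma 6.** *Consider a network with $m'$ arcs, real costs $c$ and $\omega$, and integer bounds and supplies of absolute value at most $U\ge2$. With probability at least $1-\zeta$, we can find its canonical flow or detect infeasibility in $(m')^{1+o(1)}\log^{O(1)}(U/\zeta)$ time.*

Proof: Find an integral feasible flow by Theorem 1 and subtract it. This leaves a circulation problem whose bounds contain zero. Reveal these bounds one bit at a time, truncating toward zero. By Lemma 1, each new canonical circulation is within $2m'$ of twice the previous one. It therefore suffices to solve $O(\log U)$ problems with capacities at most $4m'$ and, after a shift, zero lower bounds.

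Replace each arc $(i,j)$ of capacity $u$ by a new node of demand $u$. This node is fed by an uncapacitated arc from $i$ with the old costs, and by one from $j$ with zero costs. Add $u$ to the supply of $j$. Lemma 5 applies with $m=2m'$; networks of bounded size are solved directly.

Run *prune* with $c$, run it again on the remaining arcs with $\omega$, and find a feasible flow on what is left by Theorem 1. This flow is canonical with probability at least $4/5$. Repeating and keeping the lexicographically best feasible result reduces the error probability as required. □

We return to the outer procedures. From now on, $m$ bounds the numbers of arcs and nodes of every instance; this enlarges the original $m$ by at most a constant factor. We use Lemma 6 with $\zeta=m^{-4}$, and Lemmas 7–10 assume that its answers are correct.

**Lemma 7.** *Let $z$ be at a bound on each ordinary arc and zero on the price arcs, with $cz$ and $\partial z$ available. Let $W$ be a set of ordinary arcs, and let $0<\eta\le R\le m^{19}\eta$. There is a procedure local_solve$(z,W,R,\eta)$ that takes $(1+|W|)m^{o(1)}$ time and has the following guarantee.*

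*Suppose that $|x^*_e-z_e|\le R$ on all arcs, and $|x^*_e-z_e|\le\eta$ on the ordinary arcs outside $W$. Then its output satisfies $|y_e-x^*_e|\le m^5\eta$ on $W$ and on the price arcs.*

Proof: Work in the subnetwork of $W$ and the price arcs, and give $e\in W$ the bounds $\max\{-z_e,-R\}$ and $\min\{u_e-z_e,R\}$. The restriction $\xi^*$ of $x^*-z$ is canonical there for its own supplies, because its residual cycles are residual for $x^*$. Moreover, $|\partial\xi^*(i)+\partial z(i)|\le m\eta$ for $i\ne s,t$.

Round the arc bounds and the intervals $[-\partial z(i)-m\eta,\,-\partial z(i)+m\eta]$ outward to multiples of $\eta$. Use Theorem 1 to find a vector $\xi^0$ of multiples of $\eta$ that obeys the rounded bounds, is zero on the price arcs, and has $\partial\xi^0(i)$ in the rounded interval for each $i\ne s,t$. Such a vector exists by integrality, since the part of $\xi^*$ on $W$ is a fractional solution.

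Let $\xi(v)$ be the canonical flow for the rounded bounds and the supplies $\partial\xi^0$, with $v$ further units sent from $s$ to $t$. Put $v_0=\partial\xi^*(s)-\partial\xi^0(s)$, so that $|v_0|=O(mR)$. At $v_0$, the data differ from those of $\xi^*$ by $O(m^2\eta)$ in total. Lemma 1 and the bounds $|c_e|\le2n$ give

$$\|\xi(v_0)-\xi^*\|_\infty=O(m^2\eta),\qquad |c\,\xi(v_0)-(D-cz)|=O(m^4\eta).$$

Eq. 5 holds for $\xi(v)$ as well. The root of $c\,\xi(v)=D-cz$ is therefore within $O(m^4\eta)$ of $v_0$. Binary search over the multiples of $\eta$ in $[-m^5R,m^5R]$ finds a $v$ within $\eta$ of this root. By Lemma 1, $y=z+\xi(v)$ has error $O(m^4\eta)\le m^5\eta$.

The search makes $O(\log m)$ calls of Lemma 6. In units of $\eta$, the bounds and supplies are integers of size $m^{O(1)}$. This includes the price arcs, whose flows stay below $m^6R$ and can be capped accordingly.

If the supposition is false, the procedure may meet a number outside these ranges or an infeasible problem. It then returns $y=z$, so the time bound holds in every case. □

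**Lemma 8.** *In $m^{1+o(1)}$ time, find_free_arc returns either $x^*$ or an arc that is free in $x^*$.*

Proof: Let $\Delta=\max_e\min\{x^*_e,u_e-x^*_e\}$, taken over all arcs. Let $k^*$ be the first index with $U_{k^*}<m^6\Delta$, or $\bar k+1$ if there is none.

We claim that every arc in a class $k<k^*$ is assigned a bound within $\Delta$ of $x^*_e$. Suppose that this holds for the classes before $k$. Since $\Delta\le U_k/m^6$, Lemma 7 applies and gives $|y_e-x^*_e|\le U_k/m$. So $y_e$ is within $2U_k/m<u_e/2$ of the bound nearest to $x^*_e$, and that bound is chosen. This proves the claim.

On the classes before $k^*$ and on the price arcs, every residual arc of $z^{k^*}$ is thus residual for $x^*$. Hence $k^*$ is consistent. Also, $\|x^*-z^{k^*}\|_\infty\le m^6\Delta$, so Eq. 6 gives $\rho_{k^*}\le m^9\Delta$. The selected index $k$ therefore satisfies

$$\rho_k\le m^9\Delta. \tag{12}$$

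Since $k$ is consistent, $z^k$ is canonical when the supplies are $\partial z^k$ and the classes from $k$ on have capacity zero. Put $v=\partial z^k(s)$. Lemma 1 gives $\|x(v)-z^k\|_\infty\le(m+2)\rho_k$, and so $|c\,x(v)-D|=O(m^3\rho_k)$. By Eq. 5, $v$ is within $O(m^3\rho_k)$ of the value of $x^*$. A second use of Lemma 1 gives

$$\|x^*-z^k\|_\infty\le m^4\rho_k. \tag{13}$$

If $\rho_k=0$, then $z^k=x^*$. Otherwise, Eq. 13 justifies the last call of *local_solve*. By Eq. 12, $\Delta>0$ and the error of that call is at most $\rho_k/m^{10}\le\Delta/m$. The returned arc is therefore at distance at least $\Delta-2\Delta/m>0$ from its bounds in $x^*$.

For the running time, $U_{k+1}\le U_k/2$ implies that each arc belongs to $O(\log m)$ of the sets $W$. The quantities in Eq. 6 are updated in constant time per assigned arc.

The consistent indices form a nonempty initial segment, so $O(\log m)$ tests determine them. Each test gives unit capacity to the relevant residual arcs and asks, by Lemma 6, whether their canonical circulation is zero. □

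**Lemma 9.** *A priced or plain instance can be solved in $nm^{1+o(1)}$ time, provided that in the priced case the ordinary arcs initially have $|c_e|\le1$.*

Proof: Let $e$ be a free arc returned by *find_free_arc*. It is not a loop, since the free arcs form a forest.

Suppose first that $e$ has an end $j\notin\{s,t\}$. Change the potential of $j$, for both $c$ and $\omega$, so that $e$ has zero costs, and merge $j$ into the other end. Keep all other arcs, including new loops. The cost of $x^*$ is unchanged, because $\partial x^*(j)=0$.

Every cycle of the new network lifts to a cycle with the same costs. As $e$ is free, residual cycles lift to residual cycles. So the restriction of $x^*$ solves the new instance, and conservation at $j$ recovers $x^*_e$. After any number of these contractions, an ordinary cost is a signed sum of at most $n$ initial ordinary costs, as Definition 2 requires.

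Suppose next that $e$ joins $s$ and $t$. Any other price arc carries no flow, since otherwise there would be a cycle of free arcs. Contract $e$ in the same way and delete the price arcs. The restriction of $x^*$ solves the resulting plain instance.

The equation $cx^*=D$ then recovers $x^*_e$, because $c_e\ne0$. For a price arc this is immediate. For an ordinary arc, traversing $e$ from $s$ to $t$ and returning by the price arc $(t,s)$ is a residual cycle, so $|c_e|\ge1$.

Each contraction removes a node. Hence there are at most $n$ calls of *find_free_arc*. □

**Lemma 10.** *Suppose that $D>0$ and every maximum flow costs more than $D$. By solving $O(\log m)$ plain instances, we can find an index $i$ such that the solution of $\mathcal P(\theta_i)$ or of $\mathcal P(\theta_{i+1})$ has the optimal value $v^*$ of Eqs. 1–4.*

Proof: Let $F(v)$ be the minimum cost of a flow of value $v\ge0$ in $G$. This function is convex and nondecreasing, with $F(0)=0$. So $v^*$ is the unique solution of $F(v)=D$. Let $\lambda>0$ be the left derivative of $F$ at $v^*$, and let $x$ be a minimum cost flow of value $v^*$.

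In a decomposition of $x$, every cycle costs zero. Every path costs at most $\lambda$, since flow can be withdrawn from it. Thus $x$ uses only arcs of cost at most $\lambda$. Let $\theta$ be the largest arc cost not exceeding $\lambda$. It is positive because $D>0$.

A shortest path from $t$ to $s$ in $G(x)$ has length $-\lambda$, so $\lambda\le n\theta$. Every path from $s$ to $t$ in $G(x)$ has length at least $\lambda\ge\theta$. Adding arcs $(t,s)$ and $(s,t)$ of costs $-\theta$ and $2n\theta$ therefore creates no negative cycle. Hence $x$ is a minimum cost flow in $\mathcal P(\theta)$ and meets its budget exactly. The solution of $\mathcal P(\theta)$ thus has value $v^*$.

To locate $\theta$, give a return arc the cost $-\theta_i$ and solve the plain instance. This gives a minimizer $v_i$ of $F(v)-\theta_iv$.

- If $F(v_i)<D$, then $v_i<v^*$, and so $\theta_i\le\lambda$.
- Otherwise $v_i\ge v^*$, and so $\lambda\le\theta_i$.

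Binary search yields an $i$ with $\theta_i\le\lambda\le\theta_{i+1}$. Then $\theta\in\{\theta_i,\theta_{i+1}\}$. □

It remains to remove the possibility of error.

**Theorem 4.** *For arbitrary nonnegative real capacities, costs and budget, the contraction algorithm returns an optimal solution of the constrained maximum flow problem, Eqs. 1–4, in expected $nm^{1+o(1)}$ time in the arithmetic model of Section 2. For rational input, all intermediate numbers have polynomial encoding length.*

Proof: One run of Figure 1 solves $O(\log m)$ instances. By Lemmas 9 and 10, it finds an optimal flow in $nm^{1+o(1)}$ time if all calls of Lemma 6 are correct. There are at most $m^{2+o(1)}$ such calls, so this happens with probability $1-o(1)$. We abandon a run that exceeds ten times its expected time bound or meets an undefined operation.

The optimality test checks Eqs. 2–4, and then accepts in either of two cases.

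- $G(x)$ has no path from $s$ to $t$. Then $x$ is a maximum flow.
- $cx=D>0$ and $G(x)$ has no negative cycle. Then $F(v)=D$ at the value $v$ of $x$, and convexity makes every larger value too expensive. This is the criterion of Ahuja and Orlin (1995).

The test takes $O(nm)$ time with the Bellman–Ford algorithm, and it accepts the output of a correct run. The expected number of runs is therefore constant.

For rational input, contraction only forms signed sums of the initial costs. The quantities $z^k$, $\rho_k$ and $\eta$ are computed afresh from the capacities, costs and budget in each call. In *prune*, a weight is a product of at most $I+1$ rationals of $O(\log m)$ bits. Each level enlarges the magnitudes and the common denominator of the costs by a polynomial factor, and these enlargements do not accumulate over time. The secondary costs have $O(m)$ bits. Thus all numbers have polynomial length. □

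## 7 Conclusion

We have shown that the constrained maximum flow problem, with one linear budget and nonnegative real data, can be solved exactly in expected strongly polynomial time $nm^{1+o(1)}$. The factor $n$ counts contractions, each of which takes almost linear time. The algorithm is randomized, and its subpolynomial factor is large, so we make no claim about its speed in practice. We leave open whether the bound can be attained deterministically, and whether it extends to several budgets.

## References

R.K. Ahuja and J.B. Orlin. A capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 25:89–98, 1995.

R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.

J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023. arXiv:2309.16629.

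J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. In *FOCS*, 2024. arXiv:2407.10830.

C. Çalışkan. A double scaling algorithm for the constrained maximum flow problem. *Computers and Operations Research*, 35(4):1138–1150, 2008.

C. Çalışkan. A new polynomial algorithm for the constrained maximum flow problem. Utah Valley University, n.d.

L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

D. Dadush, J.B. Orlin, A. Sidford, and L.A. Végh. From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.

D.R. Fulkerson. Increasing the capacity of a network: The parametric budget problem. *Management Science*, 5:472–483, 1959.

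I.M. Hair, G.Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

M. Holzhauser, S.O. Krumke, and C. Thielen. Budget-constrained minimum cost flows. *Journal of Combinatorial Optimization*, 31(4):1720–1745, 2016.

M. Holzhauser, S.O. Krumke, and C. Thielen. On the complexity and approximability of budget-constrained minimum cost flows. *Information Processing Letters*, 2017. arXiv:1607.02282.

J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

J.B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.

J.B. Orlin. Max flows in $O(nm)$ time, or better. In *STOC*, 2013.

T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. In *SODA*, 2019. arXiv:1812.08958.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133, 1989.

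É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

L. Trevisan. Approximation algorithms for unique games. In *FOCS*, 2005.

A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
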